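# Exchanging Trials Between Policies in Convex Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Convex Reinforcement Learning (RL) scores a policy through a convex function of its state distribution. Two policies with the same state distribution are thus equivalent over infinite trials, but they can behave very differently over finite trials. We ask how many trials $m(n)$ of one policy are needed to do at least as well as $n$ trials of another *for every convex objective at once*. We prove that
$$\rho n\le m(n)\le \rho n+O(\log n),$$
where the exchange rate $\rho$ is the supremum of the ratio between the large deviations rate functions of the two policies. The result holds for every tabular MDP and every pair of policies, with no genericity assumption. The logarithmic term cannot be removed, even with three states and two steps. Since $\rho$ is determined by single trial exponential utilities of scalar costs, these utilities decide the comparison for the whole of convex RL, up to logarithmically many trials.

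## 1 Introduction

Convex RL [1, 2, 3] replaces the expected reward of standard RL with a convex function of the state distribution, which accommodates tasks such as imitation learning and pure exploration. Mutti, De Santi, De Bartolomeis, and Restelli [4] observed that a deployed policy is judged on the empirical distribution of finitely many trials. They showed that this changes the problem, and they bounded the loss incurred by ignoring the difference for a given Lipschitz objective.

However, the infinite trials problem only selects a state distribution, and many policies induce the same one. An agent can randomize at every step, draw a deterministic policy at the start of the episode, or use memory to balance its choices. No infinite trials objective separates these implementations. We would like to know when one of them is better than another over finite trials, regardless of the objective, and how many trials the advantage is worth.

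In this paper, we answer both questions. We first consider exponential utilities, for which trials of two policies are exchanged at an exact rate $\rho$ (Section 3). In Section 4, we prove that the same rate is valid for all convex objectives simultaneously, with an overhead of $O(\log n)$ trials. This challenges the natural guess that **(1)** *the variance settles the comparison when the trials are many*. In Section 5, we show that the overhead is necessary, which also refutes the belief that **(2)** *balancing actions is always at least as good as drawing them at random*. Section 6 works out three examples. All the proofs are in the Appendix.

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm, $t_+=\max(t,0)$, and $\Delta(\mathcal S)$ for the simplex over a finite set $\mathcal S$.

### 2.1 Markov Decision Processes and Trials

We consider an MDP with a set $\mathcal S$ of $S$ states, finitely many actions, and horizon $T$. A policy $\pi$ may be randomized and history-dependent. One trial yields the empirical distribution $d(s)=\frac1T\sum_{t=1}^T\mathbf 1(s_t=s)$. We denote its law by $p^\pi$, its mean by $d^\pi$, and the convex hull of its support by $K_\pi$.

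Let $d_n$ be the average of $d$ over $n$ independent trials. For a convex $F:\Delta(\mathcal S)\to\mathbb R$, the finite trials objective of [4] is
$$\zeta_n(\pi)=\mathbb E_\pi[F(d_n)],$$
which we minimize. Since $d_{n+1}$ is the average of its leave-one-out means, Jensen's inequality gives $\zeta_{n+1}(\pi)\le\zeta_n(\pi)$.

### 2.2 Exponential Utilities and Rate Functions

For a cost vector $\theta\in\mathbb R^S$ and a point $x\in\mathbb R^S$, define
$$\Lambda_\pi(\theta)=\log\mathbb E_\pi[e^{\theta\cdot d}],\qquad I_\pi(x)=\sup_\theta\{\theta\cdot x-\Lambda_\pi(\theta)\}.$$
The first is the criterion of risk-sensitive control [5]. The second is Cramér's rate function, of which we use the following standard properties [6].

- $I_\pi(x)$ is the minimum of $\mathrm{KL}(q\|p^\pi)$ over the laws $q$ with mean $x$. It is finite and continuous on $K_\pi$, and infinite elsewhere.
- $I_\pi(d^\pi)=0$, and $I_\pi(x)\ge c|x-d^\pi|^2$ for some $c>0$.
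- Within the affine hull of $K_\pi$, it is smooth near $d^\pi$ with positive definite Hessian.

## 3 Exchanging Trials under Exponential Utilities

For $F(d)=e^{\theta\cdot d}$, independence gives $\log\zeta_n(\pi)=n\Lambda_\pi(\theta/n)$. As a function of $\theta$, this has Legendre transform $nI_\pi$. Hence $m$ trials of $\pi$ are at least as good as $n$ trials of $\pi'$ for all exponential utilities if and only if $mI_\pi\ge nI_{\pi'}$. This suggests the following definition.

> **Exchange Rate**
> $$\rho(\pi,\pi'):=\inf\{r>0:\ I_{\pi'}\le rI_\pi\}\tag{1}$$

Unless $d$ is deterministic under $\pi$, the rate $\rho$ is the supremum of $I_{\pi'}/I_\pi$ over $K_\pi\setminus\{d^\pi\}$. By duality, for $r>0$,
$$\rho\le r\iff r\Lambda_\pi(\theta/r)\le\Lambda_{\pi'}(\theta)\quad\text{for all }\theta.\tag{2}$$
Thus $\rho$ only involves scalar costs and a single trial.

## 4 Exchanging Trials under Convex Objectives

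We now require the comparison to hold for every convex objective.

> **Matching Number of Trials**
> $$m(n):=\min\{m\ge1:\ \zeta_m(\pi)\le\zeta_n(\pi')\text{ for every convex }F\}\tag{3}$$

We set $m(n)=\infty$ when no such $m$ exists. By monotonicity, every $m\ge m(n)$ also satisfies the inequality, and $m(n)$ is nondecreasing in $n$.

Requirement (3) is much stronger than the one of Section 3. A convex function need not be a mixture of exponentials, and it can have kinks at the scale of a single visit. Nevertheless, the additional cost is small.

> **Theorem 1 (Exchange of Trials).** Let $\pi,\pi'$ be two policies and $\rho=\rho(\pi,\pi')$. Then $\rho<\infty$ if and only if $d^\pi=d^{\pi'}$ and $K_\pi\subseteq K_{\pi'}$. If $\rho=\infty$, then $m(n)=\infty$ for all $n$. Otherwise, there is a constant $C$, depending only on $p^\pi$ and $p^{\pi'}$, such that
> $$\rho n\ \le\ m(n)\ \le\ \rho n+C\log n\qquad\text{for all }n\ge2.$$
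> If moreover $I_{\pi'}<\rho I_\pi$ on $K_\pi\setminus\{d^\pi\}$, then $C\log n$ can be replaced by $C$.

The main difficulty lies near the mean. There, $O(\log n)$ additional trials may improve the objective by a relative amount of only $O(\log n/n)$, far below the error of the central limit theorem. The two rate functions may also be tangent to any order, and the two laws may have different dimensions. We handle this by adding state-dependent, mean-zero noise to the outcome of $\pi$. The noise fills the gap between the covariances exactly, while keeping the rate functions ordered. That order then forces the third-order terms to agree as well.

The constant $\rho$ does not rely on letting the objective vary with $n$.

**Proposition 1 (Fixed Witness).** For every $0<r<\rho$, there is a single objective $F(d)=(\theta\cdot d-b)_+$ such that $\zeta_{\lceil rn\rceil}(\pi)>\zeta_n(\pi')$ for all large $n$.

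When $\rho$ is finite, expanding (2) at $\theta=0$ gives $\mathrm{Cov}_\pi(d)\preceq\rho\,\mathrm{Cov}_{\pi'}(d)$. So the ratio of variances is a lower bound on $\rho$. Section 6 shows that it can be arbitrarily loose.

**Challenged Assumption 1.** *Over many trials, policies with the same state distribution can be ranked by their variance.*

### 4.1 Choosing a Policy Before the Objective

Theorem 1 immediately gives a test for comparing two policies on a common budget.

**Corollary 1 (Dominance).** If $\rho<1$, there is $n_0$ such that $\zeta_n(\pi)\le\zeta_n(\pi')$ for all $n\ge n_0$ and all convex $F$. If $\rho>1$, then at every $n$ some convex $F$ violates this inequality. Finally, $\Lambda_\pi\le\Lambda_{\pi'}$ if and only if $m(n)\le n+O(\log n)$.

We can also ask how many trials could be saved over a benchmark $\pi'$, such as an infinite trials optimum, by a policy that does not know the objective. This reduces to single trial problems, each of which can be solved on the extended MDP of [4].

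**Corollary 2 (Best Exchange Rate).** Fix $\pi'$ and $r>0$, and let $F_\theta(d)=\exp\big((\theta\cdot d-\Lambda_{\pi'}(\theta))/r\big)$. Some policy achieves $m(n)\le rn+O(\log n)$ against $\pi'$ if and only if $\min_\pi\zeta_1(\pi)\le1$ for every finite convex combination of the objectives $F_\theta$.

## 5 In-Depth Analysis of the Logarithmic Overhead

Consider an MDP with states $1,2,3$ and horizon $T=2$. From any state, action $a$ leads to state $1$, while action $b$ leads to state $2$ or $3$ with equal probability. The balanced policy $\pi$ plays $a$ and then $b$. The stationary policy $\pi'$ tosses a fair coin at each step.

> **Theorem 2 (Logarithmic Overhead).** For these policies, $\Lambda_\pi\le\Lambda_{\pi'}$ and $\rho=1$, but
> $$m(n)\ge n+\tfrac12\log_2n-2\qquad\text{for all }n\ge1.$$

Together with Theorem 1, this gives $m(n)=n+\Theta(\log n)$. The balanced policy is at least as good for every exponential utility, and it has no larger variance in any direction. Still, it needs an unbounded number of additional trials.

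The reason is that both policies reach the outcome $(\frac12,\frac12,0)$ at the exponential rate $2^{-n}$, but the random policy must also split its actions evenly, which costs a further factor of order $n^{-1/2}$. The third state is essential here. With two states and two actions whose outcomes do not depend on the current state, Hoeffding's theorem [7] shows that balancing is at least as good for every convex objective and every $n$.

**Challenged Assumption 2.** *Balancing the actions within an episode is at least as good as sampling them independently.*

## 6 Analytical Validation

We illustrate the results in the three domains examined in [4]. In each example, the action selects the next state.

**Pure Exploration** The uniform distribution $u$ maximizes the entropy. Let $\pi$ draw a uniform state and remain there, and let $\pi'$ draw a fresh state at every step. Both are optimal over infinite trials. We have $I_\pi=\mathrm{KL}(\cdot\|u)$ and $I_{\pi'}=T\,\mathrm{KL}(\cdot\|u)$, so $\rho=T$. Here $m(n)=Tn$, since $Tn$ trials of $\pi$ reproduce the law of $n$ trials of $\pi'$.

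**Risk-Averse RL** Take two states and $T=4$. Under $\pi$, state $1$ is visited $0$ or $4$ times with probability $\frac1{16}$ each, and twice otherwise. Under $\pi'$, it is visited $0$ or $4$ times with probability $\epsilon$ each, and $1$ or $3$ times with probability $\frac12-\epsilon$ each. The variance under $\pi$ is at most half of that under $\pi'$. Yet, evaluating the rate functions at $(1,0)$ gives $\rho\ge\log(1/\epsilon)/\log16$, which is unbounded as $\epsilon\to0$.

**Imitation Learning** Take two states, $T=8$, and the expert distribution $d_E=(\frac12,\frac12)$. Under $\pi$, state $1$ is visited $3$ or $5$ times with equal probability. Under $\pi'$, it is visited $0$ or $8$ times with probability $\frac1{16}$ each, and $4$ times otherwise. For $F=\|d-d_E\|_1$, a single trial favors $\pi'$, as $\zeta_1(\pi')=\frac18$ and $\zeta_1(\pi)=\frac14$.

Over many trials the ranking is reversed. With $c=\cosh2t$, the centered counts have moment generating functions $M(t)=\cosh t$ under $\pi$ and $\widetilde M(t)=1+(c^2-1)/4$ under $\pi'$. For $t\ne0$,
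$$\widetilde M(t)^2\ge(1+c^2)/2>c=M(2t).$$
Thus $\rho\le\frac12$ by (2), and the variances $1$ and $2$ give $\rho=\frac12$. On $K_\pi\setminus\{d_E\}$, the supremum defining $I_{\pi'}$ is attained at some $t\ne0$, so $I_{\pi'}<\frac12I_\pi$ there. Hence $m(n)=n/2+O(1)$.

## 7 Related Work

The finite trials objective was introduced in [4] and developed in [8]. Santos, Sardinha, and Melo bound its gap from the infinite trials objective over infinite horizons [9], and study planning for a single trial [10]. These works consider one objective at a time.

In probabilistic terms, (3) compares two sample means in the multivariate convex order, for which tractable criteria are scarce [11]. The closest results concern other orders in large samples. Aubrun and Nechita [12] derive first-order dominance of long real random walks from strict inequalities between moment generating functions, and Fritz [13] extends this to orders induced by cones.

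Mu, Pomatto, Strack, and Tamuz [14] compute a dominance ratio between binary statistical experiments as an extremal ratio of Rényi divergences. This is the closest analogue of (1), and [15] treats more than two hypotheses. The 2019 version of [14] also studies second-order dominance of large sums of real variables, so we do not claim the qualitative part of Corollary 1 in dimension one. Theorem 1 treats the convex order in every dimension, allows ties, and has a remainder of optimal order. We are not aware of an earlier result of this kind.

A different line of work passes from subgaussian bounds to convex domination by a Gaussian, at the price of a constant dilation [16, 17]. Our comparison is between two non-Gaussian sample means, and loses no constant factor.

Finally, comparing procedures through ratios of large deviations rates follows Bahadur [18], and counting the additional observations follows Hodges and Lehmann [19]. Our proof uses the method of types [6], the saddlepoint approximation [20], and Laplace's method [21]. It also extracts squares from a nonnegative function through the Morse lemma with parameters, a device familiar from Fefferman and Phong [22].

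## 8 Conclusion and Future Directions

We have shown that trials of two policies can be exchanged at one rate across all convex objectives, that exponential utilities determine this rate, and that the worst-case overhead is logarithmic. Our constant $C$ is not explicit, and we have not bounded it in terms of $S$ and $T$. Obtaining such a bound, and finding efficiently the policy of Corollary 2, are natural next steps.

## References

[1] E. Hazan, S. Kakade, K. Singh, A. Van Soest. Provably efficient maximum entropy exploration. ICML, 2019.

[2] J. Zhang, A. Koppel, A. S. Bedi, C. Szepesvári, M. Wang. Variational policy gradient method for reinforcement learning with general utilities. NeurIPS, 2020.

[3] T. Zahavy, B. O'Donoghue, G. Desjardins, S. Singh. Reward is enough for convex MDPs. NeurIPS, 2021.

[4] M. Mutti, R. De Santi, P. De Bartolomeis, M. Restelli. Challenging common assumptions in convex reinforcement learning. NeurIPS, 2022.

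[5] R. Howard, J. Matheson. Risk-sensitive Markov decision processes. Management Science, 1972.

[6] A. Dembo, O. Zeitouni. *Large Deviations Techniques and Applications*. Springer, 1998.

[7] W. Hoeffding. On the distribution of the number of successes in independent trials. Ann. Math. Statist., 1956.

[8] M. Mutti, R. De Santi, P. De Bartolomeis, M. Restelli. Convex reinforcement learning in finite trials. JMLR, 2023.

[9] P. Santos, A. Sardinha, F. Melo. The number of trials matters in infinite-horizon general-utility Markov decision processes. ICML, 2025.

[10] P. Santos, A. Sardinha, F. Melo. Solving general-utility Markov decision processes in the single-trial regime with online planning. arXiv:2505.15782.

[11] O. Guéant. Convex order beyond dimension one: projection tests, counterexamples and Gaussian mixtures. arXiv:2610.07404.

[12] G. Aubrun, I. Nechita. Stochastic domination for iterated convolutions and catalytic majorization. Ann. Inst. H. Poincaré Probab. Statist., 2009.

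[13] T. Fritz. The asymptotic comparison of random walks on topological abelian groups. arXiv:2004.13655.

[14] X. Mu, L. Pomatto, P. Strack, O. Tamuz. From Blackwell dominance in large samples to Rényi divergences and back again. Econometrica, 2021. Earlier version: Blackwell dominance in large samples, 2019.

[15] M. U. Farooq, T. Fritz, E. Haapasalo, M. Tomamichel. Matrix majorization in large samples. IEEE Trans. Inf. Theory, 2024.

[16] R. van Handel. On the subgaussian comparison theorem. Preprint, 2025.

[17] D. Davis, S. Power. The sharp one-dimensional convex sub-Gaussian comparison constant. arXiv:2604.03170.

[18] R. R. Bahadur. Rates of convergence of estimates and test statistics. Ann. Math. Statist., 1967.

[19] J. L. Hodges, E. L. Lehmann. Deficiency. Ann. Math. Statist., 1970.

[20] H. E. Daniels. Saddlepoint approximations in statistics. Ann. Math. Statist., 1954.

[21] R. Wong. *Asymptotic Approximations of Integrals*. SIAM, 2001.

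[22] C. Fefferman, D. H. Phong. On positivity of pseudo-differential operators. PNAS, 1978.

## Appendix A: Proofs

Constants, and the thresholds implicit in "large" and "small", may depend on the policies and on previously fixed parameters. They never depend on $F$ or on the numbers of trials. We write $B_\delta$ for the closed ball of radius $\delta$ at the origin.

### A.1 Controlling an Objective at a Point

**Lemma 1.** For every policy $\pi$ there is $C$ such that
$$F(x)\le n^Ce^{nI_\pi(x)}\zeta_n(\pi)$$
for all $n\ge2$, all $x\in K_\pi$, and all convex $F\ge0$.

*Proof.* Let $y_1,\dots,y_J$ be the support of $p^\pi$. Choose $q$ with $\sum_iq_iy_i=x$ and $\mathrm{KL}(q\|p^\pi)=I_\pi(x)$.

The fractional parts of the numbers $nq_i$ have an integer sum, and a slice of $[0,1]^J$ at an integer sum has integer vertices. Hence $q$ is a convex combination of probability vectors $q'\in n^{-1}\mathbb Z^J$ with $\|q'-q\|_\infty\le1/n$. By convexity, one of them satisfies $F(\sum_iq'_iy_i)\ge F(x)$.

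The probability that $n$ trials have empirical frequencies $q'$ is at least $(n+1)^{-J}e^{-n\mathrm{KL}(q'\|p^\pi)}$ [6, Section 2.1]. The modulus of continuity of $t\log t$ gives $n\mathrm{KL}(q'\|p^\pi)\le nI_\pi(x)+O(\log n)$. Since $F\ge0$, keeping only this event in $\zeta_n(\pi)$ proves the claim. ∎

### A.2 From Empirical Distributions to Smooth Densities

Let $E\subseteq\mathbb R^k$ be a subspace of dimension $j\ge1$. A *potential* on $E$ is a $C^\infty$ function $U$, defined near $0$ in $E$, with $U(0)=0$, $\nabla U(0)=0$, and $\nabla^2U(0)\succ0$. For real $N>0$ and convex $F:\mathbb R^k\to[0,\infty)$, set
$$h_N^U(x)=\Big(\frac N{2\pi}\Big)^{j/2}\sqrt{\det\nabla^2U(x)}\;e^{-NU(x)},\qquad\varepsilon_N(x)=|x|^2+\frac1N,$$
$$J_N(U,\delta,C)=\int_{E\cap B_\delta}F(x)\,h_N^U(x)\,e^{C\varepsilon_N(x)}\,dx.$$
The radius $\delta$ is always small enough that $U$ is strongly convex on the ball. Note that $J_N$ is nondecreasing in $\delta$ and in $C$.

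**Lemma 2.** Let $U$ be a potential, $H=\nabla^2U(0)$, and $b$ a smooth function. As $N\to\infty$,
$$\int_{E\cap B_\delta}b\,h_N^U\to b(0),\qquad N\int_{E\cap B_\delta}x\,b\,h_N^U\to H^{-1}\nabla b(0).$$

*Proof.* Let $a=\sqrt{\det\nabla^2U}$ and $Z\sim\mathcal N(0,H^{-1})$. Rescale $x$ by $\sqrt N$ and expand, using strong convexity to dominate the remainders. The first limit follows, and the second equals
$$\mathbb E\Big[Z\Big(\nabla b(0)\cdot Z+b(0)\,\nabla\log a(0)\cdot Z-\tfrac16b(0)\,D^3U(0)[Z,Z,Z]\Big)\Big].$$
Put $t_i=\sum_{p,q}\partial_{ipq}U(0)(H^{-1})_{pq}$. Jacobi's formula gives $\nabla\log a(0)=t/2$, and Wick's formula gives $\mathbb E[Z\,D^3U(0)[Z,Z,Z]]=3H^{-1}t$. So the last two terms cancel. ∎

**Lemma 3.** Let $X$ be a centered, finitely supported random vector, such that the differences of its support points generate a full-rank lattice $\mathcal L$ in $E$. Let $I$ be its rate function and $\bar X_m$ the mean of $m$ independent copies. There is $C>0$ such that, for every small $\delta$, all large $m$, and all convex $F\ge0$,
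$$\mathbb E\big[F(\bar X_m)\mathbf 1(|\bar X_m|\le\delta/2)\big]\le J_m(I,\delta,C),\qquad J_m(I,\delta,-C)\le\mathbb E[F(\bar X_m)].$$

*Proof.* Write $h=h_m^I$. The mean $\bar X_m$ lies in the grid $\mathcal L_m=x_0+\mathcal L/m$, where $x_0$ is any support point. Let $\omega$ be the volume of a grid cell. The lattice saddlepoint approximation states that, uniformly over $z\in\mathcal L_m$ in a fixed neighborhood of $0$,
$$\Pr(\bar X_m=z)=\omega\,h(z)\,(1+O(1/m)).\tag{4}$$
To recall why, tilt the law of $X$ by $\nabla I(z)$. This extracts the factor $e^{-mI(z)}$ and leaves a law with mean $z$ and covariance $(\nabla^2I(z))^{-1}$. Fourier inversion at the mean gives the Gaussian factor, and the correction of order $m^{-1/2}$ is odd and integrates to zero. The error is uniform because the tilted laws form a compact family with a common support.

Fix a basis $e_1,\dots,e_j$ of $\mathcal L$ and define the tent function $\tau(\sum_it_ie_i/m)=\prod_i(1-|t_i|)_+$. For fixed $z$, the function $\tau(x-z)/\omega$ is a probability density with mean $z$. For fixed $x$, the weights $\tau(x-z)$, $z\in\mathcal L_m$, form a probability vector with mean $x$. By Jensen's inequality,
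$$\omega F(z)\le\int\tau(x-z)F(x)\,dx,\qquad F(x)\le\sum_z\tau(x-z)F(z).\tag{5}$$

We have $\nabla\log h(x)=O(1+m|x|)$ and $\nabla^2\log h=O(m)$. For $|u|=O(1/m)$, this gives
$$h(x+u)=h(x)\big(1+u\cdot\nabla\log h(x)+O(\varepsilon_m(x))\big).$$
Both averages above remove the linear term, so
$$\sum_z\tau(x-z)h(z)\le h(x)e^{O(\varepsilon_m(x))},\qquad\int\tau(x-z)h(x)\,dx\le\omega h(z)e^{O(\varepsilon_m(z))}.\tag{6}$$

The first claim follows from (4) and the first inequalities in (5) and (6). For the second, note that $\varepsilon_m(x)\ge\varepsilon_m(z)/2$ whenever $\tau(x-z)>0$ and $m$ is large. The second inequalities in (5) and (6) then give
$$J_m(I,\delta,-C)\le\sum_{z\in\mathcal L_m\cap B_{2\delta}}F(z)\,\omega h(z)\,e^{(O(1)-C/2)\varepsilon_m(z)}.$$
By (4), this is at most $\mathbb E[F(\bar X_m)]$ when $C$ is large. ∎

### A.3 Comparing Ordered Potentials

**Lemma 4.** Let $U$ be a potential on $E$ and $V$ a potential on $\mathbb R^k$, with $U\ge V$ on $E$ near $0$. For every $C>0$ and every small $\delta'>0$, there are $C',\delta>0$ such that
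$$J_N(U,\delta,C)\le J_N(V,\delta',C')$$
for all large $N$ and all convex $F\ge0$.

*Proof.* Throughout, $x\in E$ and $\theta,g,y\in\mathbb R^k$ are small.

*Step 1: extracting a square.* Let $U^*,V^*$ be the Legendre transforms of $U,V$ restricted to $E\cap B_r$ and to $B_r$, for a small fixed $r$. They are smooth near $0\in\mathbb R^k$, they vanish at $0$ together with their gradients, and $U^*\le V^*$. Let $\Sigma_U,\Sigma_V$ be their Hessians at $0$. Then $\Sigma_U$ has range $E$, $\Sigma_V\succ0$, and $\Gamma:=\Sigma_V-\Sigma_U\succeq0$. Writing $D=|x-\nabla U^*(\theta)|$, strong convexity of $U$ gives $c>0$ with
$$U^*(\theta)+U(x)-\theta\cdot x\ge cD^2.\tag{7}$$

Let $w=V^*-U^*\ge0$, and split $\theta=(\theta',\theta'')$ along the range and the kernel of $\Gamma$. By the implicit function theorem, $w(\cdot,\theta'')$ has a critical point $\psi(\theta'')$, where $\psi$ is smooth, $\psi(0)=0$, and the derivative of $\psi$ at $0$ vanishes. Taylor's formula gives
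$$w(\theta)=w(\psi(\theta''),\theta'')+\tfrac12(\theta'-\psi(\theta''))^\top G(\theta)(\theta'-\psi(\theta'')),$$
where $G$ is smooth and $G(0)$ is the restriction of $\Gamma$ to its range. The first term is nonnegative. Set $\phi(\theta)=G(\theta)^{1/2}(\theta'-\psi(\theta''))\in\mathbb R^k$, with $\phi=0$ if $\Gamma=0$. Then
$$V^*(\theta)-U^*(\theta)\ge\tfrac12|\phi(\theta)|^2.\tag{8}$$
Since $\phi(0)=0$, we can write $\phi(\theta)=u(\theta)\theta$ for a smooth $k\times k$ matrix $u$ with $u(0)=\Gamma^{1/2}$.

*Step 2: constructing the noise.* We find a smooth matrix $\sigma(x)$ with $\sigma(0)=\eta\Gamma^{1/2}$ and
$$|\sigma(x)\theta|^2\le|\phi(\theta)|^2+2cD^2.\tag{9}$$
We do so with $\eta=\frac12$ in general, and with $\eta=1$ when $E=\mathbb R^k$.

In general, the map $\theta\mapsto\nabla U^*(\theta)+\Gamma^{1/2}\phi(\theta)$ has the invertible derivative $\Sigma_V$ at $0$. Let $\theta_x$ be the preimage of $x$. Then $|\theta-\theta_x|=O(D+|\phi(\theta)|)$, and so
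$$|u(\theta_x)\theta|\le|\phi(\theta)|+O(|\theta|)\,(D+|\phi(\theta)|).$$
Hence $\sigma(x)=\frac12u(\theta_x)$ satisfies (9) for small $\theta$.

When $E=\mathbb R^k$, take instead $\theta_x=\nabla U(x)$. Then $|\theta-\theta_x|=O(D)$, so $|u(\theta_x)\theta|\le|\phi|+O(|\theta|D)$. Young's inequality and $|\theta|^2=O(|x|^2+D^2)$ give, for some constant $\kappa$ and small $\theta$,
$$|u(\theta_x)\theta|^2\le(1+O(|\theta|^2))|\phi|^2+cD^2\le(1+\kappa|x|^2)|\phi|^2+2cD^2.$$
Hence $\sigma(x)=(1+\kappa|x|^2)^{-1/2}u(\theta_x)$ satisfies (9).

In either case, define
$$\Phi(x,g)=x+\sigma(x)^\top g,\qquad W(x,g)=U(x)+\tfrac12|g|^2.$$
For $y=\Phi(x,g)$ and $\theta=\nabla V(y)$, inequalities (7)–(9) yield
$$V(y)=\theta\cdot y-V^*(\theta)\le\theta\cdot x+\tfrac12|\sigma(x)\theta|^2+\tfrac12|g|^2-V^*(\theta)\le W(x,g).\tag{10}$$

*Step 3: the density after adding the noise.* The derivative of $\Phi$ at $0$ is $(x,g)\mapsto x+\eta\Gamma^{1/2}g$, which is onto because $\Sigma_U+\Gamma\succ0$. We can therefore complete $y=\Phi(x,g)$ to smooth local coordinates $(y,z)$ centered at the origin, with $z\in\mathbb R^j$.

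Fix a small box $Q=\{|y|\le r_1,\ |z|\le r_2\}$, with $r_1$ much smaller than $r_2$. On this box, $W$ is strongly convex in $(y,z)$ and has an interior minimizer $z(y)$ for each $y$. Then $\widetilde U(y)=W(y,z(y))$ is a potential on $\mathbb R^k$. By (10), and by minimizing the quadratic part of $W$,
$$\widetilde U\ge V,\qquad(\nabla^2\widetilde U(0))^{-1}=\Sigma_U+\eta^2\Gamma.\tag{11}$$

Let $\gamma_N$ be the Gaussian law on $\mathbb R^k$ with mean zero and covariance $\mathrm{Id}/N$. Let $\nu_N$ be the measure $e^{C|x|^2}h_N^U(x)\,dx\,\gamma_N(dg)$ restricted to $Q$. In the coordinates $(y,z)$, its density is $(N/2\pi)^{(j+k)/2}ae^{-NW}$, where $a$ is smooth, positive, and independent of $N$. Laplace's method [21] gives, uniformly in $y$,
$$\Big(\frac N{2\pi}\Big)^{j/2}\int_{|z|\le r_2}ae^{-NW}dz=\frac{a\,e^{-NW}}{\sqrt{\det\nabla_z^2W}}\bigg|_{z=z(y)}(1+O(1/N)).$$
So the $y$-marginal of $\nu_N$ has density $b\,h_N^{\widetilde U}(1+O(1/N))$, for a smooth function $b$ independent of $N$.

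Choose $\delta$ so that $Q_\delta=\{|x|\le\delta,\ |g|\le\delta\}$ is contained in $Q\cap\{|y|\le\delta'\}$. The mass of $Q\setminus Q_\delta$ is exponentially small. On $Q_\delta$, the term $\sigma(x)^\top g$ integrates to zero by symmetry. Thus Lemma 2 for $U$ gives
$$\nu_N(Q)\to1,\qquad N\int y\,d\nu_N\to0.$$
The factor $1+O(1/N)$ changes the first moment by $O(N^{-3/2})$. Lemma 2 for $\widetilde U$ therefore forces $b(0)=1$ and $\nabla b(0)=0$. Hence the marginal density is at most $h_N^{\widetilde U}e^{O(\varepsilon_N)}$.

Jensen's inequality gives $\gamma_N(B_\delta)F(x)\le\int_{B_\delta}F(\Phi(x,g))\,\gamma_N(dg)$, and $\gamma_N(B_\delta)\ge e^{-1/N}$ for large $N$. Integrating over $x$, we obtain a constant $C''$ with
$$J_N(U,\delta,C)\le e^{(C+1)/N}\int_{Q_\delta}F(y)\,d\nu_N\le J_N(\widetilde U,\delta',C'').\tag{12}$$

*Step 4: two applications.* Apply Steps 1–3 to $U$ with $\eta=\frac12$, obtaining a potential $U_1\ge V$ on the whole of $\mathbb R^k$. Apply them to $U_1$ with $\eta=1$, obtaining $U_2\ge V$. By (11), $U_2$ and $V$ have the same Hessian at $0$.

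The nonnegative function $U_2-V$ has no Taylor terms of degree at most two, so its cubic term vanishes too. It follows that $\nabla^2U_2-\nabla^2V=O(|y|^2)$. Together with $e^{-NU_2}\le e^{-NV}$, this gives $h_N^{U_2}\le h_N^Ve^{O(|y|^2)}$. Chaining the two instances of (12) concludes the proof. ∎

### A.4 Spending the Additional Trials

Let $\mathcal C$ be the set of convex $F:\mathbb R^k\to[0,\infty)$ with $F(0)=0$. Such functions satisfy $F(\lambda y)\le\lambda F(y)$ for $\lambda\in[0,1]$.

**Lemma 5.** Let $V$ be a potential on $\mathbb R^k$, and let $\delta$ be small, depending only on $V$. For every $C>0$ there is $\ell_0>0$ such that
$$J_{n+\ell}(V,\delta/2,C)\le J_n(V,\delta,-C)$$
for all large $n$, all real $\ell\in[\ell_0,\sqrt n]$, and all $F\in\mathcal C$.

*Proof.* Fix $\beta$ and $p$ with $\frac k{2k+2}<\beta<\frac12$ and $2<p<1/\beta$. Let $N=n+\ell$ and $\lambda=e^{-\beta\ell/n}\ge\frac12$. Substituting $x=\lambda y$ gives
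$$J_N(V,\delta/2,C)\le\int_{B_\delta}F(y)\,\lambda^{k+1}h_N^V(\lambda y)\,e^{C\varepsilon_n(y)}\,dy.$$
For small $\delta$ we have $y\cdot\nabla V(y)\le pV(y)$ on $B_\delta$, which integrates to $V(\lambda y)\ge\lambda^pV(y)$. Therefore
$$\log\frac{\lambda^{k+1}h_N^V(\lambda y)}{h_n^V(y)}\le-\Big((k+1)\beta-\frac k2-O(\delta)\Big)\frac\ell n-(N\lambda^p-n)V(y),$$
where the term $O(\delta)$ comes from the determinants.

The first bracket is positive for small $\delta$. Moreover, $N\lambda^p-n\ge\ell\,(1-p\beta(1+\ell/n))$, which is at least a positive multiple of $\ell$ for large $n$. By strong convexity of $V$, the right-hand side is at most $-c\ell\,\varepsilon_n(y)$ for some $c>0$. It suffices to take $\ell_0=2C/c$. ∎

### A.5 Proof of Theorem 1

The bound $m(n)\ge\rho n$ follows from Section 3, including when $\rho=\infty$.

If $\rho<\infty$, then $I_{\pi'}$ vanishes at $d^\pi$ and is finite on $K_\pi$. Thus $d^\pi=d^{\pi'}$ and $K_\pi\subseteq K_{\pi'}$. Conversely, under these two conditions, Section 2.2 gives $I_{\pi'}(x)=O(|x-d^\pi|^2)=O(I_\pi(x))$ on $K_\pi$, so $\rho<\infty$.

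We now prove the upper bound. If $d$ is deterministic under $\pi$, then $m(n)=1$ by Jensen's inequality. Assume it is not, so that $0<\rho<\infty$.

*Normalization.* Let $X$ and $Y$ be distributed as $d-d^\pi$ under $\pi$ and $\pi'$, with rate functions $I_X$ and $I_Y$. Identify the span of the support of $Y$ with $\mathbb R^k$, and let $E\subseteq\mathbb R^k$ be the span of the support of $X$. Since $Td$ is an integer vector, Lemma 3 applies to both. Set
$$U=\rho I_X,\qquad V=I_Y,\qquad N=m/\rho,\qquad\ell=N-n.$$
Then $U\ge V$ and $h_m^{I_X}=h_N^U$.

For given $m$ and $n$, only finitely many values of $F$ matter. Their lower convex envelope agrees with $F$ at those points and is a maximum of finitely many affine functions. So we may assume that $F$ is convex on all of $\mathbb R^k$. Subtracting a supporting affine function at $0$ changes both expectations equally. It thus suffices to prove $\mathbb E[F(\bar X_m)]\le\mathbb E[F(\bar Y_n)]$ for $F\in\mathcal C$.

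*Near the mean.* Fix $\delta_1$ small enough for Lemma 3, applied to $Y$, and for Lemmas 4 and 5. Choose $C_1$ large enough for Lemma 3 applied to both $X$ and $Y$, absorbing the ratio between $1/m$ and $1/N$. Lemma 4 provides $C_2$ and $\delta$. We may increase $C_2$ so that $C_2\ge C_1+1$, and decrease $\delta$ so that Lemma 3 applies to $X$. Let $\ell_0$ be given by Lemma 5 for $C_2$. For large $n$ and $\ell_0\le\ell\le\sqrt n$,
$$\begin{aligned}
\mathbb E\big[F(\bar X_m)\mathbf 1(|\bar X_m|\le\delta/2)\big]&\le J_N(U,\delta,C_1)\le J_N(V,\delta_1/2,C_2)\\
&\le J_n(V,\delta_1,-C_2)\le e^{-1/n}\,\mathbb E[F(\bar Y_n)].
\end{aligned}\tag{13}$$
The four inequalities use Lemmas 3, 4, 5, and 3, in this order.

*Away from the mean.* The vector $\bar X_m$ takes at most $(mT+1)^S$ values, and $m\le2\rho n$. By Chernoff's bound, each value $x$ has probability at most $e^{-mI_X(x)}=e^{-NU(x)}$. Applying Lemma 1 to $\pi'$ at each value gives a constant $C_3$ with
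$$\mathbb E\big[F(\bar X_m)\mathbf 1(|\bar X_m|>\delta/2)\big]\le n^{C_3}\max_x e^{-n(U-V)(x)-\ell U(x)}\;\mathbb E[F(\bar Y_n)].\tag{14}$$
The maximum is over the compact set of $x\in K_\pi-d^\pi$ with $|x|\ge\delta/2$. On this set, $U-V\ge0$ and $U$ is bounded below by a positive constant.

*Conclusion.* Take $m=\lceil\rho(n+M\log n)\rceil$ for a large constant $M$. For large $n$, we have $\ell\in[\ell_0,\sqrt n]$, and the coefficient of $\mathbb E[F(\bar Y_n)]$ in (14) is at most $1/(2n)$. Since $e^{-1/n}+1/(2n)\le1$, adding (13) and (14) proves $m(n)\le m$.

If $I_{\pi'}<\rho I_\pi$ away from $d^\pi$, then $U-V$ has a positive minimum on the same compact set, by continuity. The coefficient in (14) is then exponentially small, and $m=\lceil\rho(n+\ell_0)\rceil$ suffices.

In both cases, $m(n)$ is nondecreasing, so the finitely many remaining values of $n$ are covered by enlarging $C$. ∎

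### A.6 Remaining Proofs

*Proof of Proposition 1.* Since $r<\rho$, some $x\in K_\pi$ satisfies $I_{\pi'}(x)>rI_\pi(x)$. Choose $\theta$ and $\eta>0$ with $\theta\cdot x-\Lambda_{\pi'}(\theta)\ge rI_\pi(x)+2\eta$, and let $F(d)=(\theta\cdot(d-x)+\eta)_+$. The inequality $t_+\le e^{nt}$ and Lemma 1 give, respectively,
$$\zeta_n(\pi')\le e^{-nrI_\pi(x)-n\eta},\qquad\zeta_m(\pi)\ge\eta\,m^{-C}e^{-mI_\pi(x)}.$$
For $m=\lceil rn\rceil$ and large $n$, the second bound exceeds the first. ∎

*Proof of Corollary 2.* By Theorem 1 and (2), a policy $\pi$ achieves the stated bound if and only if $\mathbb E_\pi[F_\theta(d)]\le1$ for every $\theta$. These constraints are linear in $p^\pi$. The laws $p^\pi$ form a compact convex set, being a linear image of the occupancy polytope of the MDP on histories. By compactness, all the constraints can be met if and only if every finite subfamily can. By the minimax theorem, a finite subfamily can be met if and only if each of its convex combinations can. ∎

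*Proof of Theorem 2.* Put $z_s=e^{\theta(s)/2}$ and $\bar z=(z_2+z_3)/2$. Then
$$e^{\Lambda_\pi(\theta)}=z_1\bar z\le\Big(\frac{z_1+\bar z}2\Big)^2=e^{\Lambda_{\pi'}(\theta)},$$
so $\rho\le1$. At $x=(\frac12,\frac12,0)$, we have $I_\pi(x)=\log2$ and $I_{\pi'}(x)=2\,\mathrm{KL}\big(x\,\|\,(\frac12,\frac14,\frac14)\big)=\log2$. Hence $\rho=1$.

Consider the convex objective
$$F(d)=\big(1+n(d(2)-d(1))-2n(n+1)\,d(3)\big)_+.$$
Under $\pi$, the event $d_m=x$ has probability $2^{-m}$, and $F(x)=1$. Thus $\zeta_m(\pi)\ge2^{-m}$.

Under $\pi'$, the $2n$ visited states are independent. The objective vanishes unless the counts are $(n-i,n+i,0)$ for some $i\ge0$, in which case it equals $1+i$. Using $\binom{2n}{n+i}\le\binom{2n}n\le4^n/\sqrt n$, we get
$$\zeta_n(\pi')=\sum_{i=0}^n(1+i)\binom{2n}{n+i}8^{-n}2^{-i}\le\frac{2^{-n}}{\sqrt n}\sum_{i\ge0}(1+i)2^{-i}=\frac{4\cdot2^{-n}}{\sqrt n}.$$
Therefore $\zeta_m(\pi)\le\zeta_n(\pi')$ requires $m\ge n+\frac12\log_2n-2$. ∎
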